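# Portfolio Selection under CVaR Constraints when Ergodicity May Fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal strategies for growth under a CVaR limit $\gamma$ are designed for stationary and ergodic markets, because on arbitrary price sequences the limit is incompatible with no regret. We ask what it costs to insure against the failure of ergodicity. A strategy must respect the limit in every market and earn a fraction $\kappa$ of the optimal growth rate when the market is ergodic. On every price sequence, it must also earn a fraction $\theta$ of the growth of each constant rebalanced portfolio that respects the limit. We prove that the necessary and sufficient premium is
$$1-\kappa=(2+o(1))\,\theta\log(\theta/\gamma)\qquad\text{as }\theta/\gamma\to\infty .$$
The constant is sharp when there are enough stocks, and the order is sharp with two. In particular, the largest fraction that can be guaranteed on all sequences is $(1+o(1))/(2\log(1/\gamma))$. General methods for long-term constraints guarantee a fraction of order $\gamma$.

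## 1 Introduction

A risk limit is meant to hold whether or not the investor's model of the market is right. Uziel and El-Yaniv [1] studied such limits in online portfolio selection. They sought the best growth rate among *$\gamma$-bounded* strategies, whose conditional value at risk (CVaR) averages at most $\gamma$ per day, and they assumed a stationary and ergodic market. Some assumption is needed, since risk constraints rule out no-regret learning against an adversary [2, 3]. An investor who trusts the assumption only in part faces a further question: how much growth in ergodic markets must be given up to obtain a guarantee in all markets?

Recent work controls CVaR on arbitrary sequences. Chen et al. [4] keep the empirical CVaR below a target, with no guarantee on growth. Yeh et al. [5] add a regret bound, against comparators whose loss exceeds the target on only $o(T)$ days. For comparators that are feasible on average, primal–dual methods earn a fraction of the benchmark proportional to the slack of the safest action [6, 7, 8], and those of [6, 7] are also optimal on i.i.d. inputs. Here the safest action is cash, so that fraction is of order $\gamma$.

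Logarithmic competitive ratios are known in related problems. For adversarial bandits with knapsacks the ratio is logarithmic in the horizon [9, 10], so the guaranteed fraction vanishes in the long run. For one-way trading [11] and online knapsack [12] it is logarithmic in a price range given in advance. Sun et al. [13] determine, for one-way trading, the optimal trade-off between this ratio and performance under a correct prediction. We borrow two ideas from these works: reserving budget for a geometric ladder of prices, and an adversary who raises the price and stops without warning.

In our problem the price is growth per unit of risk, and no range for it is given. We show that the curvature of the logarithm and the daily renewal of the risk allowance create an effective range, from about $\gamma/\theta$ to about $\theta/\gamma$. This yields a strategy, called *Risk-Reserve*, whose premium is about $2\theta\log(\theta/\gamma)$. It needs neither the horizon nor the law of the market. We prove a matching lower bound, and so determine the trade-off from exact universality to maximal robustness.

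## 2 Online Portfolio Selection with Bounded Risk

We use the market of [1], with short selling and leverage, and set the interest rate to zero. On day $t$ the relative prices of $n$ stocks form a vector $X_t\in\mathcal X=[1-B,1+B]^n$. A portfolio is a vector of net positions $b\in\mathcal B=\{b:\|b\|_1\le L\}$, and $b=0$ is cash. We assume $A\triangleq LB<1$. The daily loss is
$$\omega(b,x)\triangleq-\log\bigl(1+\langle b,x-\mathbf 1\rangle\bigr).$$
It is convex and Lipschitz in $b$. It satisfies $\omega\ge-1$ and $|\omega|\le M\triangleq-\log(1-A)$.

A strategy $\mathbf S$ chooses $b_t$ as a measurable function of $X_1^{t-1}$. Its average growth rate is
$$W_T(\mathbf S)\triangleq-\frac1T\sum_{t=1}^T\omega(b_t,X_t).$$
A constant rebalanced portfolio (CRP) plays the same $b$ every day.

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$, and put $\beta=1-\alpha$. By the formula of Rockafellar and Uryasev [14], the CVaR of $b$ under a law $P$ is
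$$\mathrm{CVaR}_P(b)=\min_{c\in\mathbb R}\mathbb E_P\,r(b,c,X),\qquad r(b,c,x)\triangleq c+\frac{(\omega(b,x)-c)^+}{\beta}.$$
The minimum is attained at any $\alpha$-quantile of the loss, hence in $[-M,M]$.

**Definition 1 ($\gamma$-bounded strategy [1]).** Let $P_t$ be the conditional law of $X_t$ given $X_1^{t-1}$. A strategy is *$\gamma$-bounded* on a process if, almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{CVaR}_{P_t}(b_t)\le\gamma .$$

## 3 Introducing Robustness

On an individual sequence we measure a comparator by its *realized CVaR*,
$$\rho_T(\mathbf S)\triangleq\min_{c\ge0}\frac1T\sum_{t=1}^T r(b_t,c,X_t).$$
This is the empirical CVaR with gains counted as zero losses. It equals the ordinary empirical CVaR whenever the strategy fails to gain on at least $\beta T$ days, which is 5% of the days for $\alpha=0.95$.

**Definition 2.** Let $\kappa\in[0,1]$ and $\theta\in(0,1]$. A strategy $\mathbf S$ is

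- *safe* if it is $\gamma$-bounded on every $\mathcal X$-valued process;
- *$\kappa$-efficient* if, on every stationary and ergodic process and for every $\mathbf S'$ that is $\gamma$-bounded on it,
$$\liminf_T W_T(\mathbf S)\ge\kappa\limsup_T W_T(\mathbf S')\quad\text{a.s.};$$
- *$\theta$-robust* against a class of strategies if, on every sequence and for every $\mathbf H$ in the class with $\limsup_T\rho_T(\mathbf H)\le\gamma$,
$$\liminf_T\bigl(W_T(\mathbf S)-\theta W_T(\mathbf H)\bigr)\ge0 .$$

The pair $(\kappa,\theta)$ is *attainable* if some safe strategy is $\kappa$-efficient and $\theta$-robust against the CRPs.

Cash is always an admissible comparator. Hence attainability survives a decrease of $\kappa$ or $\theta$, and every strategy robust against the CRPs is $0$-efficient.

The case $\kappa=1$ is the $\gamma$-universality of [1]. The benchmark $\mathcal W^*$ in that paper imposes the limit separately for each past. Definition 1 also lets a strategy move risk between days, which can give strictly more growth (Remark 1 in Supplement A). We therefore compare with all $\gamma$-bounded strategies and do not rely on the optimality theorems of [1].

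## 4 The Price of Robustness

Our first result bounds the attainable pairs. Throughout, $\ell\triangleq\log(\theta/\gamma)$.

**Theorem 1 (Necessary premium).** There are constants $\ell_0$ and $C$, depending only on $\alpha$ and $A$, such that every attainable pair with $\ell\ge\ell_0$ satisfies

1. $1-\kappa\ge\theta\ell/50$, if $n\ge2$;
2. $1-\kappa\ge\theta(2\ell-4\log\ell-C)$, if $n\ge2\ell^2$.

All proofs are in the supplementary material. For this one, the market is first i.i.d. for a long time, with a very small edge. Efficiency forces the strategy to spend about a fraction $\kappa$ of its risk allowance there. Short opportunities with increasing odds then follow, and any of them may be the last. Robustness costs a further fraction $\theta$ of the allowance for each factor $e$ in the odds.

## 5 Risk-Reserve Investment Strategy

Fix $0<2\theta\le\kappa\le1$ and define
$$c_0=\frac{\kappa\gamma}{2},\qquad \lambda_1=\frac{\beta c_0}{4\theta},\qquad R=\frac{\theta/c_0}{\lambda_1}=\frac{16\,\theta^2}{\beta\kappa^2\gamma^2}.$$
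We assume
$$R\le1\qquad\text{or}\qquad\kappa+\theta\log R<1. \tag{1}$$

The strategy divides its daily allowance $\gamma$ among accounts. A *main account* receives $2c_0=\kappa\gamma$ per day. There are also $K$ *reserves*. If $R\le1$, set $K=0$. Otherwise choose $K$ with $\theta K(R^{1/K}-1)\le1-\kappa$, which is possible by (1), and set
$$\lambda_j=\lambda_1R^{(j-1)/K}\quad(j\le K+1),\qquad\iota=\theta\gamma(R^{1/K}-1).$$
Reserve $j$ receives $\iota$ per day and sells risk at the fixed price $\lambda_j$. In both cases the daily incomes total at most $\gamma$, and
$$\lambda_{K+1}\ge\theta/c_0,\qquad \iota\lambda_j=\theta\gamma(\lambda_{j+1}-\lambda_j)\quad(j\le K). \tag{2}$$

Let $U_{j,t}$ be the total charged to reserve $j$ up to day $t$. Let $Z_t$ be the total charged to the main account, minus $2c_0t$. Split time into consecutive blocks, the $m$-th of length $m$. Write $z_m$ for the value of $Z$ at the end of block $m$, with $z_0=0$. Throughout block $m$ the price of the main account is
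$$\mu_t\triangleq z_{m-1}^+/m^{3/2}.$$

Let $\mathbf H_1,\mathbf H_2,\dots$ be any countable list of strategies that includes a dense set of CRPs. Let $\hat P_t$ be the universal estimate of the law of $X_t$ recalled in Supplement B. As in [1], the experts propose pairs $(b,c)$, and the Weak Aggregating Algorithm [15, 16] is applied to their instantaneous Lagrangians.

> **Algorithm 1: Risk-Reserve.** On each day $t$:
>
> 1. Let $j_t$ be the least $j\le K$ with $U_{j,t-1}<\iota t$. The *payer* is reserve $j_t$, at price $\pi_t=\lambda_{j_t}$. If there is no such $j$, put $j_t=K+1$, and the payer is the main account, at price $\pi_t=\mu_t$.
> 2. Call the day *closed* if $j_t=K+1$ and $\mu_t\ge\theta/c_0$. Otherwise call it *open*.
> 3. If $\mu_t<1/c_0$, expert $0$ proposes a measurably chosen minimizer $(b_t^0,c_t^0)$ of $\mathbb E_{\hat P_t}[\omega+\mu_t r]$ over $\mathcal B\times[-M,M]$. Otherwise it proposes $(0,0)$.
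> 4. Expert $i\ge1$ proposes $c_t^i=c_0$. Its portfolio $b_t^i$ is $\theta$ times that of $\mathbf H_i$ on an open day, and cash on a closed day.
> 5. Play $(b_t,c_t)=\sum_ip_t^i(b_t^i,c_t^i)$, where $p_t^i\propto2^{-i}\exp\bigl(-t^{-1/2}\sum_{s<t}\mathcal L_s^i\bigr)$.
> 6. Observe $X_t$. Expert $0$ bills $r(b_t^0,c_t^0,X_t)$ to the main account. Expert $i\ge1$ bills $c_0$ to the main account and $e_t^i=(\omega(b_t^i,X_t)-c_0)^+/\beta$ to the payer. Each account is charged the $p_t$-weighted sum of its bills.
> 7. Record the Lagrangians
> $$\mathcal L_t^0=\omega(b_t^0,X_t)+\mu_t\,r(b_t^0,c_t^0,X_t),\qquad\mathcal L_t^i=\omega(b_t^i,X_t)+\mu_tc_0+\pi_te_t^i .$$

**Theorem 2 (Sufficient premium).** Let $0<2\theta\le\kappa\le1$ satisfy (1). For any number of stocks, Risk-Reserve is safe, $\kappa$-efficient, and $\theta$-robust against all CRPs and all the $\mathbf H_i$. If expert $0$ is omitted, it remains safe and $\theta$-robust, and $\rho_T\le\gamma+O(T^{-1/4})$ on every sequence.

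Two observations explain why the ladder can be short. Scaling a portfolio by $\theta$ keeps more than a fraction $\theta$ of its log-return, and this surplus pays for its tail losses at any price up to $\lambda_1$. At prices above $\theta/c_0$, one day's unused allowance is worth more than a fraction $\theta$ of any day's gain. Only the prices in between need reserves.

The two theorems together give the trade-off.

**Corollary 3.** The following hold with constants depending only on $\alpha$ and $A$.

1. Let $\ell$ be large and $n\ge2\ell^2$. The pair $(\kappa,\theta)$ is
$$\text{attainable if }\ \frac{1-\kappa}{\theta}\ge2\ell+2\log\ell+C,\qquad\text{unattainable if }\ \frac{1-\kappa}{\theta}<2\ell-4\log\ell-C .$$
2. Let $\theta^*(\kappa)$ be the supremum of the $\theta$ for which $(\kappa,\theta)$ is attainable. For fixed $\kappa<1$, as $\gamma\to0$ with $n\ge2\log^2(1/\gamma)$,
$$\theta^*(\kappa)=(1+o(1))\,\frac{1-\kappa}{2\log(1/\gamma)} .$$
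3. Uniformly over $n\ge2$, $\gamma\in(0,1]$ and $\varepsilon\in[0,1]$,
$$\theta^*(1-\varepsilon)\asymp\frac{\varepsilon}{\log(1+\varepsilon/\gamma)},$$
where the right side is read as $\gamma$ when $\varepsilon=0$.

## 6 Concluding Remarks

A safe $\gamma$-universal strategy has competitive ratio at least of order $1/\gamma$ on arbitrary sequences. Giving up any fixed share of the ergodic growth rate lowers the ratio to order $\log(1/\gamma)$. The strategy's constants are explicit. With $\kappa=2\theta$, Theorem 2 gives every ratio above $2+\log(4/(\beta\gamma^2))$, which is about $15.6$ for $\alpha=0.95$ and $\gamma=0.01$.

We have not determined the coefficient of $\log\ell$, or the leading constant for a fixed number of stocks. We also leave open the case of comparators that meet the limit only because gains inside their worst $\beta T$ days offset their losses.

# Supplementary Material

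## A Proof of Theorem 1

Implicit constants in this section depend only on $\alpha$ and $A$, and $\ell$ is large. Note that $\gamma=\theta e^{-\ell}\le e^{-\ell}$.

### A.1 The daily laws

Number the stocks $0,\dots,n-1$ and let $q=\min(\alpha,\beta)/2$. In every law below, at most one stock moves on a given day, to $1\pm B$, and the probability of a move is at most $2q$. Thus $0$ is an $\alpha$-quantile of the loss of every portfolio, and
$$\mathrm{CVaR}(b)=\mathbb E\,\omega(b,X)^+/\beta\ge0 .$$
We call $w=Bb_i\in[-A,A]$ the *position* in stock $i$.

For $s>0$, let $P(i,s)$ be the law in which only stock $i$ moves. It falls with probability $\nu=q/(2+s)$ and rises with probability $(1+s)\nu$. A position $w$ has expected growth $\nu[(1+s)\log(1+w)+\log(1-w)]$. For $w\ge0$ this is at most $-s\nu\log(1-w)$, and for $w<0$ it is negative. Hence every portfolio satisfies
$$-\mathbb E\,\omega(b,X)\le s\beta\,\mathrm{CVaR}(b). \tag{3}$$

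Put $s_0=12\beta\gamma\ell/q$, which is at most $1$. For $0<\delta\le q$, define the *base law* $P_\delta$ from $P(0,s_0)$ as follows: take mass $\delta$ from "no move" and spread it evenly over the $2(n-1)$ moves of the other stocks. These symmetric moves cannot increase expected growth or decrease CVaR. So (3) holds under $P_\delta$ with $s=s_0$.

Let $f(\rho)$ be the expected growth of a long position $w$ in stock $0$ alone, as a function of its CVaR $\rho=-\nu\log(1-w)/\beta$. Then $f(0)=0$ and
$$f'(\rho)=\beta\Bigl[(1+s_0)\frac{1-w}{1+w}-1\Bigr],$$
so $f$ is concave. Since $\nu\ge q/3$, the position $w_0$ with CVaR $\gamma$ satisfies $w_0\le3\beta\gamma/q=s_0/(4\ell)\le A$. Therefore
$$f(\gamma)\le\beta s_0\gamma,\qquad f'(\gamma)\ge\beta(s_0-4w_0)\ge\beta s_0(1-1/\ell). \tag{4}$$
Under $P_\delta$, every portfolio satisfies
$$-\mathbb E\,\omega(b,X)\le f(\gamma)+f'(\gamma)\bigl(\mathrm{CVaR}(b)-\gamma\bigr). \tag{5}$$
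If $b$ is long in stock $0$, this follows from the tangent inequality, because other holdings cannot raise the left side or lower the right side. Otherwise the left side is at most $0$, and the right side is at least $f(\gamma)-\gamma f'(\gamma)\ge0$.

**Remark 1.** Consider the stationary and ergodic market that alternates, with random parity, between motionless days and independent days of law $P(0,s_0)$. Imposing the limit separately for each past gives growth $f(\gamma)/2$. The CRP with CVaR $2\gamma$ on the active days is $\gamma$-bounded, since the first move reveals the parity. Its growth is $f(2\gamma)/2>f(\gamma)/2$. So the benchmark of [1, Theorem 2] does not bound all $\gamma$-bounded strategies.

### A.2 Sweeps

A *sweep* consists of $N$ phases. Phase $j$ has a law $P^j=P(i_j,s_j)$ with $i_j\ne0$, a relative length $\tau_j>0$, and a CRP $b^j$ holding a position $w_j\in(0,A]$ in stock $i_j$ alone. We require $s_j=s_1\sigma^{j-1}$ for some $\sigma>1$, and
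$$\sum_{k\le j}\tau_k\,\mathrm{CVaR}_{P^k}(b^j)<\gamma\qquad(1\le j\le N). \tag{6}$$
Define the normalized gains
$$g_j\triangleq-\frac1{\beta\gamma}\sum_{k\le j}\tau_k\,\mathbb E_{P^k}\,\omega(b^j,X).$$

**Lemma 4.** If $(\kappa,\theta)$ is attainable, then every sweep satisfies
$$\frac{1-\kappa}{1-1/\ell}\ \ge\ \theta\Bigl(1-\frac1\sigma\Bigr)\sum_{j=1}^N\frac{g_j}{s_j}-\frac{s_0}{s_1}-\sum_{j=1}^N\tau_j .$$

*Proof.* Let $\mathbf S$ attain the pair, and fix $\zeta>0$. Choose $\delta$ so small that $\delta M<\zeta$ and that (6) still holds with $\delta M/\beta$ added to its left side. We build a process with independent days by assigning their laws in stages. Assignments to later days do not affect expectations concerning earlier days.

*Stage $m$.* Suppose that the first $D$ days have been assigned laws. If all later days had law $P_\delta$, the process would be absolutely continuous with respect to the i.i.d. process with law $P_\delta$, because $P_\delta$ gives positive mass to all $2n+1$ outcomes. On that i.i.d. process the CRP with position $w_0$ is $\gamma$-bounded and grows at rate $f(\gamma)$. By efficiency and Fatou's lemma, there is $T_m\ge m(D+1)$ with
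$$\mathbb E\,W_{T_m}(\mathbf S)\ge\kappa f(\gamma)-1/m. \tag{7}$$

Assign $P_\delta$ to days $D+1,\dots,T_m$. Then run the phases in order, phase $j$ lasting $\lfloor\tau_jT_m\rfloor$ days. End the stage after the first phase $j$ at whose end the expected log-wealth of $\mathbf S$ is below
$$T_m(\theta\beta\gamma g_j-\zeta), \tag{8}$$
and put $J_m=j$. If there is no such phase, run all $N$ phases and put $J_m=N+1$.

*The value $N+1$ occurs infinitely often.* Suppose instead that $J=\limsup_m J_m\le N$. From some stage on, no phase beyond $J$ is run. For $T_m\le T<T_{m+1}$ and large $m$,
$$\frac1{\beta T}\sum_{t\le T}\mathbb E\,\omega(b^J,X_t)^+\le\frac{M}{\beta m}+\frac{\delta M}\beta+\sum_{k\le J}\tau_k\,\mathrm{CVaR}_{P^k}(b^J)\le\gamma .$$
Take $c=0$ in the definition of $\rho_T$. The strong law gives $\limsup_T\rho_T(b^J)\le\gamma$ a.s. Robustness and Fatou's lemma then give
$$\liminf_T\mathbb E[W_T(\mathbf S)-\theta W_T(b^J)]\ge0 .$$
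At the end of phase $J$ of stage $m$, the expected log-wealth of $b^J$ is at least $T_m(\beta\gamma g_J-\delta M-o(1))$. That time is at most $T_m(1+\sum_j\tau_j)$, and $\theta\delta M<\zeta$. This contradicts (8) along the infinitely many stages with $J_m=J$.

*Accounting.* Consider the stages with $J_m=N+1$. Take the expected sum of $\mathrm{CVaR}_{P_t}(b_t)$ over the first $T_m$ days, and over each phase of stage $m$, and divide each by $\gamma T_m$. Along a subsequence these bounded quantities converge to limits $y_0,y_1,\dots,y_N\ge0$.

Safety and the reverse Fatou lemma give $y_0\le1$ and $\sum_{j\ge0}y_j\le1+\sum_j\tau_j$. All but $o(T_m)$ of the first $T_m$ days have the base law. Hence (5) and (7) give
$$\kappa f(\gamma)\le f(\gamma)-\gamma f'(\gamma)(1-y_0).$$
By (4), $1-y_0\le(1-\kappa)/(1-1/\ell)$, and so
$$\sum_{j=1}^Ny_j\le\frac{1-\kappa}{1-1/\ell}+\sum_{j=1}^N\tau_j. \tag{9}$$

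Let $Y_j=\sum_{k=1}^js_ky_k\ge0$. No phase ended below (8), so (3) gives $s_0+Y_j\ge\theta g_j-\zeta/(\beta\gamma)$. Summation by parts yields
$$\sum_{j=1}^Ny_j=\sum_{j<N}Y_j\Bigl(\frac1{s_j}-\frac1{s_{j+1}}\Bigr)+\frac{Y_N}{s_N}\ge\Bigl(1-\frac1\sigma\Bigr)\sum_{j=1}^N\frac{Y_j}{s_j}.$$
Combine this with (9), use $(1-1/\sigma)\sum_{j\ge1}1/s_j\le1/s_1$, and let $\zeta\to0$. ∎

### A.3 Choosing the sweep

Write $\nu_j=q/(2+s_j)$.

*Part 1.* Take $N=\lfloor\ell/\log4\rfloor$ and
$$i_j=1,\qquad s_j=2^{j+2},\qquad w_j=A2^{-j},\qquad\tau_j\nu_j=\frac{\beta\gamma\,2^j}{4A}.$$
For $0\le w\le1/2$ we have $-\log(1-w)\le2w$ and $\log(1+w)\ge w/2$. The left side of (6) is therefore at most $\gamma(1-2^{-j})$. Since $s_k\ge8$, the daily growth of $b^j$ in phase $k$ is at least $\nu_ks_kw_j/4$. The term $k=j$ alone gives $g_j\ge s_j/16$.

Also $\sum_j\tau_j=O(\gamma4^N)=O(\theta)$ and $s_0/s_1=O(\gamma\ell)=O(\theta)$. Lemma 4 gives
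$$1-\kappa\ge(1-1/\ell)\,\theta\,\bigl(N/32-O(1)\bigr).$$
This exceeds $\theta\ell/50$ for large $\ell$, because $32\log4<45$.

*Part 2.* Take $N=\lfloor\ell(2\ell-4\log\ell)\rfloor\le n-1$ and
$$i_j=j,\qquad s_1=\ell^2e^{-\ell},\qquad\sigma=e^{1/\ell},\qquad w_j=\frac{s_j}{\ell(1+s_j)} .$$
Define $\tau_j$ by $\tau_j\mathrm{CVaR}_{P^j}(b^j)=(1-1/\ell)\gamma$. Earlier phases do not affect $b^j$, so (6) holds. The inequalities $\log(1+w)\ge w-w^2/2\ge-(1-w)\log(1-w)$ give
$$g_j\ge(1-1/\ell)\bigl[(1+s_j)(1-w_j)-1\bigr]=(1-1/\ell)^2s_j .$$

Since $\mathrm{CVaR}_{P^j}(b^j)\ge\nu_jw_j/\beta$, we have $\tau_j\le(6\beta\gamma\ell/q)\max(s_j,1/s_j)$. For $1\le j\le N$, both $s_j$ and $1/s_j$ are at most $e^\ell/\ell^2$. Summing two geometric series gives $\sum_j\tau_j=O(\gamma e^\ell)=O(\theta)$. Finally, $s_0/s_1=O(\theta/\ell)$. Lemma 4 gives
$$1-\kappa\ge\theta N(1-e^{-1/\ell})(1-1/\ell)^3-O(\theta)=\theta\bigl(2\ell-4\log\ell-O(1)\bigr).\qquad∎$$

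## B Proof of Theorem 2

Implicit constants in this section may depend on all fixed parameters. For a stationary process, extended to negative times, let $Q_t$ be the conditional law of $X_t$ given the infinite past. We use three published results.

- **Weak aggregation [15, 16].** If the losses $\mathcal L_t^i$ are uniformly bounded, the weights in step 5 satisfy $\sum_{t\le T}\sum_ip_t^i\mathcal L_t^i\le\sum_{t\le T}\mathcal L_t^k+O((k+1)\sqrt T)$ for every $k$.
- **Universal estimation [17].** There are measurable maps $\Pi_k$ from $\mathcal X^k$ to laws on $\mathcal X$ such that $\Pi_k(X_{-k}^{-1})\to Q_0$ weakly, a.s., for every stationary and ergodic process. The algorithm uses $\hat P_t=\Pi_{t-1}(X_1^{t-1})$, with $\hat P_1$ arbitrary.
- **Generalized ergodic theorem [18].** If $F_t$ are uniformly bounded functions of a stationary and ergodic process and $F_t\to0$ a.s., then $T^{-1}\sum_{t\le T}F_t\circ\mathrm{shift}^t\to0$ a.s.

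### B.1 The accounts and safety

Let $a_t$ be the charge to the main account on day $t$. Let $u_t\ge0$ be the charge to a reserve, with $u_t=0$ when $j_t=K+1$.

**Lemma 5.** On every sequence, $\mu_t$ is bounded, $Z_T\le O(T^{3/4})$, $U_{j,T}\le\iota T+M/\beta$, and
$$\sum_{t\le T}\mu_t(a_t-2c_0)\ge-O(T^{3/4}).$$

*Proof.* Reserve $j$ is charged only when $U_{j,t-1}<\iota t$, and each charge is at most $M/\beta$. This bounds $U_{j,T}$.

The increments of $Z$ are bounded in absolute value by a constant $C_1$. Suppose $\mu_t\ge1/c_0$. Then expert $0$ bills nothing, and either a reserve is the payer or the day is closed. So $a_t\le c_0$ and $Z$ decreases. By induction on $m$, $Z_t\le m^{3/2}/c_0+C_1m$ throughout block $m$. Day $T$ lies in a block with $m=O(\sqrt T)$, which gives the bounds on $\mu_t$ and $Z_T$.

The function $F(z)=(z^+)^2/2$ satisfies $F(z+\Delta)\le F(z)+z^+\Delta+\Delta^2/2$. Block $m$ therefore contributes at least
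$$m^{-3/2}\bigl(F(z_m)-F(z_{m-1})\bigr)-C_1^2\sqrt m/2$$
to the sum in the lemma. The same holds for an incomplete last block, with $Z_T$ in place of $z_m$. The terms involving $F$ have a nonnegative sum, because $F\ge0$, $F(z_0)=0$ and the weights decrease. The other terms total $-O(T^{3/4})$. ∎

Since $r$ is jointly convex in $(b,c)$, we have $r(b_t,c_t,X_t)\le a_t+u_t$. Lemma 5 gives, on every sequence,
$$\sum_{t\le T}r(b_t,c_t,X_t)\le\gamma T+O(T^{3/4}). \tag{10}$$
On any process, $\mathrm{CVaR}_{P_t}(b_t)\le\mathbb E[r(b_t,c_t,X_t)\mid X_1^{t-1}]$. Safety follows from (10) and the strong law for bounded martingale differences. If expert $0$ is omitted, then $c_t=c_0$ for all $t$, and (10) gives the stated bound on $\rho_T$.

Convexity of $\omega$ also gives
$$\omega(b_t,X_t)+\mu_ta_t+\lambda_{j_t}u_t\le\sum_ip_t^i\mathcal L_t^i .$$
The Lagrangians are uniformly bounded by Lemma 5. Weak aggregation and the last part of that lemma yield, for every expert $k$,
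$$T\,W_T(\mathbf S)\ \ge\ \sum_{t\le T}\bigl(2c_0\mu_t-\mathcal L_t^k\bigr)+\sum_{j=1}^K\lambda_jU_{j,T}-o(T). \tag{11}$$

For a CRP outside the list, define a Lagrangian by the same formula, with the same prices and closed days. It is Lipschitz in the portfolio, uniformly in $t$. By density, (11) holds for it too.

### B.2 Robustness

**Lemma 6 (Curvature).** For $0<\theta\le1/2$, $c>0$, and all $b$ and $x$,
$$\omega(\theta b,x)+\frac{c}{4\theta}\bigl(\omega(\theta b,x)-c\bigr)^+\le\theta\,\omega(b,x).$$

*Proof.* Let $y=-\langle b,x-\mathbf 1\rangle$ and $u=\omega(\theta b,x)=-\log(1-\theta y)$. If $y\le0$, the second term vanishes and the claim is convexity. If $0<y<1$, then
$$\theta\omega(b,x)-u=\sum_{k\ge2}(\theta-\theta^k)\frac{y^k}k\ge\frac{\theta y^2}4 .$$
Also $0\le u\le2\theta y$, so $4c(u-c)^+\le u^2\le4\theta^2y^2$. Dividing by $16\theta$ completes the proof. ∎

Fix a sequence and a comparator $\mathbf H$ with $\limsup_t\rho_t(\mathbf H)\le\gamma$. Write $\omega_t^*$ for its losses, $\rho_t=\rho_t(\mathbf H)$, and $v_t=(\omega_t^*-\gamma)^+/\beta$. The minimum defining $\rho_t$ is attained at some $c\in[0,\rho_t]$, and $(\omega-\gamma)^+\le(\omega-c)^++(c-\gamma)^+$. Hence
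$$\sum_{s\le t}v_s\le t\rho_t+t(\rho_t-\gamma)^+/\beta\le\gamma t+o(t). \tag{12}$$

Let $\mathcal L_t$ and $e_t$ belong to the expert that follows $\mathbf H$. We claim that on every day
$$2c_0\mu_t-\mathcal L_t\ \ge\ -\theta\omega_t^*-\theta(\lambda_{j_t}-\lambda_1)v_t. \tag{13}$$
On a closed day the left side equals $c_0\mu_t\ge\theta\ge-\theta\omega_t^*$. On an open day, $\pi_t\le\lambda_{j_t}$ by step 1 and (2). Lemma 6 with $c=c_0$ absorbs the term $\lambda_1e_t$, leaving
$$\mathcal L_t\le\theta\omega_t^*+\mu_tc_0+(\lambda_{j_t}-\lambda_1)e_t .$$
The expert's loss is at most $\theta\omega_t^*$, and $c_0\ge\theta\gamma$. Thus $e_t\le\theta v_t$, which proves (13).

For $j\le K$, let $t_j$ be the last day $t\le T$ with $j_t>j$, or $0$ if there is none. Step 1 gives $U_{j,T}\ge\iota t_j$. By (12) and (2),
$$
\begin{aligned}
\theta\sum_{t\le T}(\lambda_{j_t}-\lambda_1)v_t&=\theta\sum_{j=1}^K(\lambda_{j+1}-\lambda_j)\sum_{t\le T:\,j_t>j}v_t\\
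&\le\sum_{j=1}^K\theta\gamma(\lambda_{j+1}-\lambda_j)\,t_j+o(T)\ \le\ \sum_{j=1}^K\lambda_jU_{j,T}+o(T).
\end{aligned}
$$
Substituting (13) and this bound into (11) gives $W_T(\mathbf S)\ge\theta W_T(\mathbf H)-o(1)$. The argument did not use expert $0$.

### B.3 Efficiency

Let the process be stationary and ergodic. Define
$$h(P,\mu)=\max_{(b,c)\in\mathcal B\times[-M,M]}\mathbb E_P[-\omega-\mu r],\qquad G(\mu)=\mathbb E\,h(Q_0,\mu),$$
$$\mathcal W_\gamma=\inf_{\mu\ge0}\bigl(\mu\gamma+G(\mu)\bigr).$$
The choice $(b,c)=(0,0)$ shows that $h\ge0$. Also $\mathcal W_\gamma\le G(0)\le1$, and $h$ is Lipschitz in $\mu$ uniformly in $P$.

Let
$$d(P,Q)=\sup_{(b,c)\in\mathcal B\times[-M,M]}\bigl(|\mathbb E_P\omega-\mathbb E_Q\omega|+|\mathbb E_Pr-\mathbb E_Qr|\bigr).$$
The integrands are uniformly bounded and equicontinuous in $x$, so weak convergence implies convergence in $d$. By martingale convergence, the law of $X_0$ given $X_{-k}^{-1}$ tends weakly to $Q_0$ a.s. Universal estimation and the generalized ergodic theorem now give
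$$\sum_{t\le T}\bigl(d(P_t,Q_t)+d(\hat P_t,Q_t)\bigr)=o(T)\quad\text{a.s.} \tag{14}$$

*No $\gamma$-bounded strategy exceeds $\mathcal W_\gamma$.* Let $\mathbf S'$ be $\gamma$-bounded, with portfolios $b_t'$. For each $\mu\ge0$,
$$-\mathbb E_{P_t}\,\omega(b_t',X)\le h(P_t,\mu)+\mu\,\mathrm{CVaR}_{P_t}(b_t').$$
Average over $t$, and apply the martingale strong law, (14) and the ergodic theorem. This gives $\limsup_TW_T(\mathbf S')\le G(\mu)+\mu\gamma$ a.s. Taking the infimum over rational $\mu$ gives $\limsup_TW_T(\mathbf S')\le\mathcal W_\gamma$ a.s.

*Risk-Reserve earns $\kappa\mathcal W_\gamma$.* Let $\mathcal T$ be the set of days $t\le T$ with $\mu_t<1/c_0$. On such a day, step 3 gives
$$\mathbb E[-\mathcal L_t^0\mid X_{-\infty}^{t-1}]\ge h(Q_t,\mu_t)-O\bigl(d(\hat P_t,Q_t)\bigr).$$
On every other day $2c_0\mu_t-\mathcal L_t^0\ge2$. By (11) with $k=0$, (14) and the martingale strong law,
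$$T\,W_T(\mathbf S)\ge\sum_{t\in\mathcal T}\bigl(\kappa\gamma\mu_t+h(Q_t,\mu_t)\bigr)+2(T-|\mathcal T|)-o(T)\quad\text{a.s.} \tag{15}$$

It remains to replace $h(Q_t,\mu_t)$ by $G(\mu_t)$. For an integer $k$, put
$$\Delta_{k,t}=\sup_{0\le\mu\le1/c_0}\Bigl|\frac1k\sum_{s=t}^{t+k-1}h(Q_s,\mu)-G(\mu)\Bigr| .$$
The ergodic theorem and the Lipschitz property give $\mathbb E\Delta_{k,0}\to0$ as $k\to\infty$. The set $\mathcal T$ is a union of $O(\sqrt T)$ intervals, on each of which $\mu_t$ is constant. Replacing each term by its $k$-day forward average, at the same price, changes the sum over one interval by $O(k)$. Hence
$$\Bigl|\sum_{t\in\mathcal T}\bigl(h(Q_t,\mu_t)-G(\mu_t)\bigr)\Bigr|\le\sum_{t\le T}\Delta_{k,t}+O(k\sqrt T).$$
Divide by $T$, apply the ergodic theorem to $\Delta_{k,t}$, and let $k\to\infty$. This shows that the left side is $o(T)$ a.s.

Since $G\ge0$, we have $\kappa\gamma\mu+G(\mu)\ge\kappa\mathcal W_\gamma$ for every $\mu\ge0$. Also $2\ge\kappa\mathcal W_\gamma$. So (15) gives $\liminf_TW_T(\mathbf S)\ge\kappa\mathcal W_\gamma$ a.s. ∎

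## C Proof of Corollary 3

*Part 1.* Unattainability is part 2 of Theorem 1. For attainability, enlarge $C$ so that $C\ge3+\log(256/\beta)$, and put
$$\kappa'=1-\theta(2\ell+2\log\ell+C-2)\ge\kappa+2\theta .$$
If $\theta\ge1/(8\ell)$, then $\kappa'\ge1/(4\ell)$. Otherwise $\kappa'\ge1/2$ for large $\ell$. In both cases the value of $R$ for $(\kappa',\theta)$ satisfies $\log R\le2\ell+2\log\ell+\log(256/\beta)$. So (1) holds, and Theorem 2 applies to $(\kappa',\theta)$.

*Part 2.* Apply part 1 to $\theta=(1\pm\eta)(1-\kappa)/(2\log(1/\gamma))$ with fixed $\eta\in(0,1)$. For these values $\ell\le\log(1/\gamma)$ and $\ell\sim\log(1/\gamma)$.

*Part 3.* Let $\Phi(\varepsilon)=\varepsilon/\log(1+\varepsilon/\gamma)$, so that $\gamma\le\Phi(\varepsilon)\le\gamma+\varepsilon$. By part 1 of Theorem 1, an attainable pair has either $\theta\le e^{\ell_0}\gamma$ or $(\theta/\gamma)\log(\theta/\gamma)\le50\varepsilon/\gamma$. Each implies $\theta=O(\Phi(\varepsilon))$.

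Conversely, let $\varepsilon\le1/2$, $\kappa=1-\varepsilon$ and $\theta=\sqrt\beta\,\Phi(\varepsilon)/8$. Then $2\theta\le\kappa$ and $R\le(1+\varepsilon/\gamma)^2$. If $\varepsilon=0$, then $R\le1$. If $\varepsilon>0$, then $\theta\log R\le\varepsilon/4$. In both cases Theorem 2 applies. For $\varepsilon>1/2$, use the strategy for $\varepsilon=1/2$ and the inequality $\Phi(1/2)\ge\Phi(\varepsilon)/2$. ∎
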